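\documentclass[11pt,english,pre,preprint]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Capacity of the material tempotron model without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tempotron is a model neuron which classifies its inputs by the timing of
their spikes. For its time-discretized version with sparse inputs and binary
synapses, Baldassi, Braunstein and Zecchina found by a replica calculation that
the capacity is one bit per synapse, and that the output spike trains have the
same statistics as the input ones. We give a short and rigorous proof of these
results, for both $\pm1$ and $0/1$ synapses and for any output frequency. The
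patterns are imposed one at a time, and the entropy lost at each step is bounded
by means of a variance estimate and one explicit change of measure. The only
outside tools are textbook estimates on sums of bounded random variables.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A neuron which responds to coincidences among its inputs can read information
that firing rates do not carry. The tempotron of G\"utig and
Sompolinsky~\cite{GS} is a minimal model of such a neuron: it observes its
afferents during a time window, and reports whether its potential ever crossed a
threshold. A basic question is how many random input-output associations it can
store.

For continuous synapses this was studied by Rubin, Monasson and
Sompolinsky~\cite{RMS}. They observed, using extreme value theory, that over a
long window two tempotrons respond almost independently unless their weights
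nearly coincide. Baldassi, Braunstein and Zecchina~\cite{BBZ} then treated
binary, or ``material'', synapses in discrete time. Their main result is that,
when the number of time bins is large, the entropy of the solutions decreases
linearly with the load and vanishes exactly at the information theoretic limit.
The derivation relies on the replica trick and on a replica symmetric Ansatz,
and we know of no earlier proof.

With a single time bin the device is a binary perceptron. In its Gaussian
version the capacity is about $0.833$~\cite{KM}, and the proof of this value is
long and computer assisted~\cite{DS,Huang,Shmalo}. One obstacle in all such
problems is that a single unlucky pattern might eliminate nearly every remaining
solution. Estimates which exclude this were developed by
Talagrand~\cite{Talagrand}, and underlie the sharp threshold theorems of
Xu~\cite{Xu} and of Nakajima and Sun~\cite{NS}. Perkins and Xu~\cite{PX}
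obtained the entropy of the symmetric perceptron by following the logarithm of
the number of solutions as constraints are added.

Here we prove the result of~\cite{BBZ} by combining this incremental point of
view with the observation of~\cite{RMS}. What keeps the argument short is the
treatment of unlucky patterns (Lemma~\ref{lem:tilt}), which consists of an
explicit coupling and the Cauchy--Schwarz inequality, and which applies directly
to sparse $0/1$ inputs. There are no order parameters or saddle point equations,
and no sharp threshold or universality theorem is invoked.

\paragraph{The model}

The device has $N$ synapses $J_i$, taking values either in $\{-1,+1\}$ or in
$\{0,1\}$. We write $\bar J$ and $Q$ for the mean and the mean square of the two
allowed values, so that $(\bar J,Q)=(0,1)$ in the first case and
$(\frac12,\frac12)$ in the second. There are $M$ patterns, each made of $K$ time
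bins $\xi^\mu_t\in\{0,1\}^N$ and a label $s^\mu\in\{0,1\}$. The response in bin
$t$ is $V^\mu_t=1$ (the device \emph{fires}) if $J\cdot\xi^\mu_t>\theta$, and
$V^\mu_t=0$ (it is \emph{silent}) otherwise. The string
$V^\mu=(V^\mu_1,\dots,V^\mu_K)$ is the internal representation of the pattern. A
configuration $J$ is a \emph{solution} if $\max_tV^\mu_t=s^\mu$ for all $\mu$,
and $\V$ denotes the number of solutions.

All labels and input entries are independent. A label equals $1$ with a fixed
probability $f'\in(0,1)$, and an input entry equals $1$ with probability
\[
f=1-(1-f')^{1/K}.
\]
Thus $Kf\to\lambda:=-\log(1-f')$ as $K\to\infty$.

\section{Theoretical analysis}

\subsection{Entropy, capacity and output statistics}

We state the results here and prove them in the Appendix
(section~\ref{sec:proofs}). With $h(x)=-x\log x-(1-x)\log(1-x)$, let
\[
S=S(\alpha)=\log2-\alpha h(f'),\qquad \alpha_c=\frac{\log2}{h(f')}.
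\]
For $f'=\frac12$ these are $S=(1-\alpha)\log2$ and $\alpha_c=1$. We abbreviate
``with probability tending to one'' as w.h.p.

\begin{theorem}
Fix $f'\in(0,1)$, $\alpha>0$ and either type of synapse. Let $N,K\to\infty$ and
$M/N\to\alpha$ along any sequence such that
\begin{equation}
K\log N=o(N),\qquad \theta=f\bar JN+o(N/K).\label{eq:regime}
\end{equation}
\begin{enumerate}
\item[(i)] W.h.p.\ $\V\le e^{NS+o(N)}$, and this remains true if the threshold
is chosen freely after seeing the data. In particular, for $\alpha>\alpha_c$
there is w.h.p.\ no solution.
\item[(ii)] For $\alpha<\alpha_c$, $\frac1N\log\V\to S$ in probability.
\end{enumerate}
For $\alpha<\alpha_c$, condition on $\V>0$ and draw two solutions $J,J'$
independently and uniformly.
\begin{enumerate}
\item[(iii)] The law of the internal representation $V^1$ produced by $J$,
averaged over the data, is at total variation distance $o(1)$ from that of an
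input spike train, i.e.\ of $K$ independent bits of mean $f$.
\item[(iv)] $\frac1N\sum_iJ_i\to\bar J$ and $\frac1NJ\cdot J'\to\bar J^2$ in
probability. The overlap is thus $0$ for $\pm1$ synapses and $\frac14$ for $0/1$
synapses.
\end{enumerate}
\end{theorem}

Since $\frac1N\log\max(\V,1)$ is bounded, its average converges as well, to
$\max(S,0)$.

The calculation of~\cite{BBZ} implements the regime $N\gg K\gg1$ by sending
$N\to\infty$ first and $K\to\infty$ afterwards, with
$\theta=\theta_0N+\theta_1\sqrt N$. It finds that $\theta_0=f\bar J$ is optimal
and that $\theta_1$ is irrelevant. The theorem contains this iterated limit, for
any $\theta_1=\theta_1(K)$. Indeed, if a conclusion failed there, it would fail
along some $K_j\to\infty$ with $N_j$ as large as we please, hence along a
sequence obeying~(\ref{eq:regime}).

The theorem also lets $K$ grow with $N$, and neither condition
in~(\ref{eq:regime}) can be relaxed. If $K\to\infty$ and $K=o(N)$, and one
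condition holds while the other does not, then (ii) is false
(section~\ref{sub:range}).

\subsection{Incremental method}

Part (i) is a counting statement: once the inputs are given, each configuration
solves exactly one string of labels. Parts (iii) and (iv) follow from (ii) by
first moment bounds. The substance is therefore the lower bound in (ii).

We start from the configurations which fire in a random bin with probability
close to $f$. There are $2^{N-o(N)}$ of them (Lemma~\ref{lem:tuned}), and each
answers a random pattern with essentially the same law as the label. Imposing a
constraint on the current set retains a random fraction $W$ of it, and costs an
entropy $-\log W$. If $W$ could be replaced by its mean, a pattern would cost
$h(f')$ on average, which is the claim.

Two facts justify the replacement, for \emph{every} exponentially large set of
such configurations. First, most pairs in the set are far apart and rarely fire
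in the same bin, so the variance of $W$ is polynomially small in $K$
(Lemma~\ref{lem:pair}). Second, the cost of a step is unlikely to exceed a
multiple of $\log K$ (Lemma~\ref{lem:tilt}). The error made in the replacement
is essentially the product of these two quantities, and is negligible. We only
need to track expectations, because part (i) turns a lower bound on the mean
into convergence in probability.

\section{Conclusions}

The entropy, the capacity, the optimal threshold $\theta_0$, the overlap and the
output statistics found in~\cite{BBZ} all follow from an elementary argument.
The device stores one bit per synapse because configurations which differ in a
small fraction of their synapses already classify a random pattern almost
independently, as the words of a random code would.

The proof does not construct a solution, and says nothing about the learning
protocols of~\cite{BBZ}. Nor do we derive the separate replica estimate
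$(K/\log2)^{M\log2}$ given there for the number of dominant internal
representations. At fixed $\alpha$ and large $K$ that quantity exceeds $2^N$, so
it cannot literally count the representations realized by binary synapses.
Finding the capacity when $K$ is of order $N/\log N$ or larger, where a
different threshold would be needed, is a natural further problem.

\section{Appendix: probabilistic analysis and proofs\label{sec:proofs}}

We write $\xi\in\{0,1\}^N$ for a single random bin, and set
\[
n=Nf(1-f),\qquad p(J)=\PP(J\cdot\xi>\theta),\qquad g(J)=\theta-f\sum_iJ_i .
\]
Thus $g(J)$ is the gap between the threshold and the mean potential. Since
$n\sim\lambda N/K$, conditions~(\ref{eq:regime}) read $\log N=o(n)$ and
$\theta=f\bar JN+o(n)$. Inequalities are meant for $N$ large, and $c$ denotes
positive constants independent of $N$ and $K$.

Besides the central limit theorem and the Azuma--Hoeffding inequality, we use
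two classical tail estimates. Let $X$ be a sum of independent centered
variables, each bounded by $2$ in absolute value. If $\Var X\le v$ and $u>0$,
Bernstein's inequality states that
\begin{equation}
\PP(X\ge u)\le\exp\left(-\frac{u^2}{2v+4u/3}\right).\label{eq:bern}
\end{equation}
By Kolmogorov's converse (\cite{Kolmogorov}; see also Lemma~8.1 of~\cite{LT}),
along any sequence with $\Var X=v$, $u/\sqrt v\to\infty$ and $u/v\to0$,
\begin{equation}
\PP(X>u)=\exp\left(-(1+o(1))\frac{u^2}{2v}\right).\label{eq:kolm}
\end{equation}

\subsection{Entropy\label{sub:entropy}}

\paragraph{Upper bound}

Let $\pi=\prod_\mu(f')^{s^\mu}(1-f')^{1-s^\mu}$ be the probability of the
observed labels. By the law of large numbers, $2^N\pi=e^{NS+o(N)}$ w.h.p.

Let $B$ be any property of a configuration and the inputs. Write $\V_B$ for the
number of solutions having it, and $\PP_0(B)$ for its probability when $J$ is
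uniform over all $2^N$ configurations, independently of the inputs. For given
$J$ and inputs, exactly one string of labels makes $J$ a solution. Hence
$\E[\V_B/\pi]=2^N\PP_0(B)$, and Markov's inequality gives, w.h.p.,
\begin{equation}
\V_B\le N2^N\pi\,\PP_0(B)=\PP_0(B)\,e^{NS+o(N)}.\label{eq:first}
\end{equation}
Taking for $B$ the sure event bounds $\V$. The potentials are integers in
$[-N,N]$, so there are at most $2N+2$ inequivalent thresholds, and the same
argument bounds the sum of $\V$ over them. This proves (i).

\paragraph{The starting set}

For a sequence $\gamma_N\to0$, define
\[
\Omega=\left\{J:\ \Bigl|\frac1N\sum_iJ_i-\bar J\Bigr|\le\gamma_N,\quad
\Bigl|\frac{p(J)}f-1\Bigr|\le\gamma_N\right\}.
\]
All error terms below are uniform over the elements and subsets of $\Omega$.
Note that $\|J\|^2\sim QN$ on $\Omega$, so that $\Var(J\cdot\xi)\sim Qn$.

\begin{lemma}\label{lem:tuned}
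For $J\in\Omega$,
\begin{equation}
g(J)\sim\sqrt{2Qn\log K}.\label{eq:gap}
\end{equation}
If $\gamma_N\to0$ slowly enough, then $|\Omega|=2^{N-o(N)}$.
\end{lemma}

\begin{proof}
By~(\ref{eq:kolm}), for fixed $z>0$ the potential exceeds its mean by more than
$z\sqrt{2Qn\log K}$ with probability $K^{-z^2+o(1)}$. Since $p(J)=K^{-1+o(1)}$,
comparing with $z<1$ and with $z>1$ gives~(\ref{eq:gap}).

Next, $p(J)=p_k$ depends only on the number $k$ of synapses equal to $1$, and is
nondecreasing in $k$. For fixed small $\beta>0$ and
$k=\lfloor(\frac12\pm\beta)N\rfloor$ we have $\mp g\ge\beta n/2$.
By~(\ref{eq:bern}), $p_k\le e^{-cn}<f$ for the lower sign, and
$p_k\ge1-e^{-cn}>f$ for the upper one. The first $k$ with $p_k\ge f$ is
therefore $N/2+o(N)$.

Raising one synapse changes the response only if that synapse receives a spike,
and the contribution of the others lies within distance $1$ of $\theta$. These
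events are independent. The first has probability $f$, and the second has
probability $o(1)$ by the central limit theorem, since the variance diverges.
Hence $p_k-p_{k-1}=o(f)$ and $p_k\sim f$. For slowly decaying $\gamma_N$, the
set $\Omega$ then contains all $\binom Nk=2^{N-o(N)}$ configurations with this
value of $k$.
\end{proof}

\paragraph{Two properties of large sets}

From now on $\alpha<\alpha_c$. Fix $\eta\in(0,S)$, and call a set
$A\subseteq\Omega$ \emph{large} if $|A|\ge e^{\eta N}$. Choose
$\delta\in(0,\frac12)$ with $h(\delta)=\eta/2$, so that
\begin{equation}
\sum_{j\le\delta N}\binom Nj\le e^{\eta N/2}.\label{eq:ball}
\end{equation}
Two configurations are \emph{distant} if they differ in at least $\delta N$
synapses. Let $r(J,J')$ be the probability that both fire in the bin $\xi$.

\begin{lemma}\label{lem:pair}
If $J,J'\in\Omega$ are distant, then $r(J,J')\le K^{-1-\delta/4}$. If $A$ is
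large, the average $\bar r$ of $r$ over $A\times A$ is at most
$2K^{-1-\delta/4}$.
\end{lemma}

\begin{proof}
If both fire, $(J+J')\cdot\xi$ exceeds its mean by at least
$g(J)+g(J')\sim2\sqrt{2Qn\log K}$. By the identity
$\|J+J'\|^2=2\|J\|^2+2\|J'\|^2-\|J-J'\|^2$, its variance is at most
$(4Q-\delta+o(1))n$. So~(\ref{eq:bern}) gives
$r\le K^{-4Q/(4Q-\delta)+o(1)}$, and $4Q/(4Q-\delta)>1+\delta/4$.
By~(\ref{eq:ball}), at most a fraction $e^{-\eta N/2}\le K^{-1-\delta/4}$ of the
pairs in a large set are not distant.
\end{proof}

The next lemma deals with unlucky inputs. We couple $\xi$ with a uniform element
$J$ of $A$, changing neither marginal, in such a way that $J$ almost always
gives the desired response. If the density of the coupling is moderate, many
elements of $A$ must then give that response. Couplings with prescribed
marginals are a known way to bound suprema of random processes from below
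(see~\cite{LZ} and references therein). The density we use is a Riesz product of
martingale differences, and the guessing rule in the proof is that of the
halving algorithm~\cite{Littlestone}.

\begin{lemma}\label{lem:tilt}
There is a constant $C=C(\delta)$ with the following property. Let $A$ be large,
and let $W(\xi)$ be either the fraction of $A$ which fires in the bin $\xi$, or
the fraction which is silent. Then
\[
\PP\left(W\le e^{-Cx}\right)\le3e^{-x}\qquad\text{for }\log K\le x\le3\log N.
\]
\end{lemma}

\begin{proof}
Let $J$ be uniform on $A$ and independent of $\xi$. Consider the martingale
differences
\[
D_i=J_i-\E[J_i\mid J_1,\dots,J_{i-1}],\qquad|D_i|\le2.
\]
We first show that
\begin{equation}
\PP(J\cdot D<\delta N/8)\le e^{-cN}.\label{eq:drift}
\end{equation}
Reveal the $J_i$ in order, each time guessing the conditionally more likely
value (and $1$ in case of a tie). The set of positions at which the guess is
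wrong determines $J$. By~(\ref{eq:ball}), there are thus at least $\delta N$
wrong guesses, except with probability $e^{-\eta N/2}$. Now write
\[
J\cdot D=\sum_i(J_i-\bar J)D_i+\bar J\sum_iD_i .
\]
Each term of the first sum is nonnegative, and is at least $\frac14$ at a wrong
guess. By the Azuma--Hoeffding inequality, $\bar J\sum_iD_i\ge-\delta N/8$
except with probability $e^{-cN}$. This proves~(\ref{eq:drift}).

Let $b=48/\delta$ and $\tau=\pm b\sqrt{x/n}=o(1)$, with the plus sign if $W$
counts firing configurations and the minus sign otherwise. Let $\tilde\PP$ be
the measure whose density with respect to the law of $(J,\xi)$ is
\[
R=\prod_{i=1}^N\bigl(1+\tau D_i(\xi_i-f)\bigr)>0 .
\]
It has three properties.
\begin{enumerate}
\item[(a)] For fixed $\xi$, averaging over $J_N,J_{N-1},\dots,J_1$ in turn gives
$\E_JR=1$. So $\tilde\PP$ is a probability, under which $\xi$ keeps its original
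law.
\item[(b)] For fixed $J$ we have $\E_\xi R=1$, so $J$ also keeps its law. Given
$J$, the $\xi_i$ are independent under $\tilde\PP$, with means
$f+\tau f(1-f)D_i\le2f$.
\item[(c)] $\E R^2=\E\prod_i\bigl(1+\tau^2f(1-f)D_i^2\bigr)\le
e^{4\tau^2n}=e^{4b^2x}$.
\end{enumerate}
Let $G$ be the event that $J$ gives the response counted by $W$, so that
$W=\PP(G\mid\xi)$. Fix $J$ with $J\cdot D\ge\delta N/8$. By (b), passing to
$\tilde\PP$ moves the mean of $J\cdot\xi$ in the desired direction by at least
$|\tau|\delta n/8=6\sqrt{nx}$. By~(\ref{eq:gap}), $|g(J)|\le2\sqrt{nx}$. The new
mean is thus on the desired side of $\theta$ by at least $4\sqrt{nx}$, while the
variance is at most $2fN\le3n$. By~(\ref{eq:bern}), $G$ fails with conditional
probability at most $e^{-x}$. Together with~(\ref{eq:drift}), this gives
$\tilde\PP(G^c)\le e^{-x}+e^{-cN}\le2e^{-x}$.

Finally, for $u>0$ we have $\PP(G,\,W\le u)=\E[W\mathbf 1_{W\le u}]\le u$. Using
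(a), the Cauchy--Schwarz inequality and (c),
\[
\PP(W\le u)=\tilde\PP(W\le u)
\le\tilde\PP(G^c)+\E\left[R\,\mathbf 1_G\mathbf 1_{W\le u}\right]
\le2e^{-x}+e^{2b^2x}\sqrt u .
\]
Take $u=e^{-Cx}$ with $C=4b^2+2$.
\end{proof}

\paragraph{Lower bound}

Condition on the labels. Starting from $A=\Omega$, impose the patterns in order,
discarding the configurations which violate them. A pattern with label $0$ is
imposed as $K$ successive constraints, ``be silent in bin $t$''. A pattern with
label $1$ is imposed as the single constraint ``fire in some bin''. The inputs
of each constraint are independent of the current set $A$. We follow the
truncated entropy
\[
L(A)=\max(\log|A|,\eta N).
\]

Fix the current set $A$. If it is not large, $L$ no longer changes. If it is
large, let $W$ be the fraction retained by the next constraint, and $w=\E W$.
Then $L$ decreases by at most $\ell=\min(-\log W,N)$.

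The bound of Lemma~\ref{lem:tilt} holds for both kinds of constraint, since
firing in the first bin is one way of firing in some bin. Hence
$\PP(\ell>Cx)\le3e^{-x}+3N^{-3}$ for all $x\ge\log K$. With $\Lambda=2C\log K$,
integrating this tail up to $\ell=N$ gives $\E(\ell-\Lambda)_+=O(K^{-2})$.
Moreover, with $y=W/w-1$,
\[
\min(\ell,\Lambda)\le-\log w-y+4\Lambda y^2 .
\]
For $y\ge-\frac12$ this follows from $-\log(1+y)\le-y+y^2$, and for $y<-\frac12$
the right side exceeds $\Lambda$. Since $\E y=0$, we obtain
\begin{equation}
\E\ell\le-\log w+8C\log K\,\frac{\Var W}{w^2}+O(K^{-2}).\label{eq:step}
\end{equation}

For the constraint ``be silent in bin $t$'', we have $w=1-(1+o(1))f$ and
$\Var W\le\E(1-W)^2=\bar r$. By~(\ref{eq:step}) and Lemma~\ref{lem:pair},
$\E\ell\le(\lambda+o(1))/K$. The $K$ constraints of a pattern with label $0$
therefore cost at most $-\log(1-f')+o(1)$ in expectation.

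For the constraint ``fire in some bin'', we have $w=f'+o(1)$. Writing $p=p(J)$,
$p'=p(J')$ and $r=r(J,J')$, the covariance between the outputs of $J$ and $J'$
is
\[
(1-p-p'+r)^K-(1-p-p'+pp')^K\le Kr,
\]
because $z\mapsto z^K$ is increasing and $K$-Lipschitz on $[0,1]$. Hence
$\Var W\le K\bar r\le2K^{-\delta/4}$, and by~(\ref{eq:step}) a pattern with
label $1$ costs at most $-\log f'+o(1)$ in expectation.

Summing over the patterns and averaging over the labels, the expected total
decrease of $L$ is at most $Mh(f')+o(N)$. The initial value is $N\log2-o(N)$ by
Lemma~\ref{lem:tuned}, and the final set consists of solutions. Thus
$Z=\max(\frac1N\log\V,\eta)$ satisfies $\E Z\ge S-o(1)$. On the other hand $Z$
is bounded, so (i) gives $\E(Z-S)_+\to0$. Therefore
\[
\E|Z-S|=2\E(Z-S)_+-\E(Z-S)\to0 .
\]
As $\eta<S$, this proves (ii).

\subsection{Distribution of output spikes\label{sub:spikes}}

By (ii) and~(\ref{eq:first}), a random solution w.h.p.\ avoids any property $B$
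with $\PP_0(B)\le e^{-cN}$. This is the planting argument of Achlioptas and
Coja-Oghlan~\cite{ACO}.

For a fixed integer $Y\ge0$, let $F_Y$ be the fraction of patterns in which $J$
fires exactly $Y$ times. Under $\PP_0$ the $J_i$ are independent, and given $J$
the $M$ spike counts are independent and binomial with parameters $K$ and
$p(J)$. By Hoeffding's inequality, deviations of any fixed size in
\[
\frac1N\sum_iJ_i-\bar J\qquad\text{and}\qquad
F_Y-\binom KYp(J)^Y(1-p(J))^{K-Y}
\]
have $\PP_0$-probability at most $e^{-cN}$. So both quantities tend to $0$ in
probability when $J$ is a random solution.

For a solution, $F_0$ is the fraction of labels equal to $0$, which tends to
$1-f'=e^{-\lambda}$. Hence $(1-p(J))^K\to e^{-\lambda}$, and we have shown that
\begin{equation}
\frac1N\sum_iJ_i\to\bar J,\qquad\frac{p(J)}f\to1\qquad\text{in probability.}
\label{eq:typical}
\end{equation}
It follows that $F_Y\to e^{-\lambda}\lambda^Y/Y!$ in probability for every $Y$.

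By the symmetry among patterns, $\E F_Y$ is the probability that $V^1$ contains
$Y$ spikes. The spike counts of $V^1$ and of an input train thus converge to the
same Poisson law, and for laws on the integers such convergence holds in total
variation. By the symmetry among bins, in both strings the positions of the
spikes are uniform given their number. This proves (iii).

\subsection{Structure of the solution space}

The first claim of (iv) is contained in~(\ref{eq:typical}). By the same equation
we may let $\gamma_N\to0$ so slowly that a random solution belongs to $\Omega$
w.h.p. It is then enough to show, for fixed $\epsilon>0$, that w.h.p.\ only
$o(\V^2)$ pairs of solutions in $\Omega$ satisfy
$|\frac1NJ\cdot J'-\bar J^2|>\epsilon$.

By~(\ref{eq:ball}), at most $\V e^{\eta N/2}$ pairs of solutions are not
distant, and this is $o(\V^2)$ by (ii).

For a distant pair in $\Omega$, Lemma~\ref{lem:pair} shows that both
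configurations are silent throughout a pattern with probability
$(1-p-p'+r)^K=(1-f')^2+o(1)$. By inclusion-exclusion, both give output $1$ with
probability $(f')^2+o(1)$. Given the labels, both are therefore solutions with
probability $\pi^2e^{o(N)}$. By Hoeffding's inequality, at most $4^Ne^{-cN}$
pairs of configurations have an overlap further than $\epsilon$ from $\bar J^2$.
By Markov's inequality, the number of such distant pairs of solutions in
$\Omega$ is w.h.p.\ at most $e^{2NS-cN+o(N)}=o(\V^2)$. This proves (iv), and
completes the proof of the theorem.

\subsection{Range of validity\label{sub:range}}

Suppose only that $K\to\infty$, that $K=o(N)$, and that the conclusion of (ii)
holds for some $\alpha\in(0,\alpha_c)$. The derivation of~(\ref{eq:typical})
used nothing more, so there are configurations with $\sum_iJ_i=\bar JN+o(N)$ and
$p(J)\sim f$. For these, $g(J)=\theta-f\bar JN+o(n)$.

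If the first condition in~(\ref{eq:regime}) holds, the proof of~(\ref{eq:gap})
applies and gives $g(J)=o(n)$, which is the second condition.

If the second condition holds, then $g(J)=o(n)$. Applying~(\ref{eq:kolm}) with
some $u\ge g(J)$ such that $u/\sqrt n\to\infty$ and $u/n\to0$ gives
$p(J)\ge e^{-o(n)}$. Hence $\log K=o(n)$, and
$\log N=\log K+\log(N/K)=o(n)$, which is the first condition.

\end{document}
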